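# Order-Optimality of Extremum Seeking and the Value of a Servo on Noisy Strongly Convex Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**—A servo lets a source seeking vehicle take measurements where it does not stand. This work determines what that is worth under white measurement noise, and whether anything is lost by processing the measurements with extremum seeking control (ESC). The cost lies in any closed convex class of uniformly strongly convex maps with bounded Hessians that is invariant under translations and affine terms. The servo workspace is any compact set. For a sufficiently slow source and actuators without rate limits, we prove that a periodic dither, a linear demodulator with a constant offset, and one constant-gain update per period attain the smallest worst-case mean-square tracking error of all causal controllers, up to a factor depending only on the dimension and the condition number.

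For maps with bounded $m$-th derivatives, $m\ge3$, and a piecewise analytic workspace, the optimal time-averaged squared distance to a static source has exact order $T^{-\gamma}$ with $\gamma$ rational. Without a servo, $\gamma=1/2$. A servo improves this for large $m$ exactly when its workspace contains the vehicle's center and has finite order of contact there with smooth hypersurfaces, as at a planar crossing or cusp. We compute $\gamma$ for every piecewise analytic planar workspace. For a speed-limited unicycle with known pose, only three exponents occur. An arm pivoting at the center is worse than a sensor fixed there, while an arm that carries the sensor across the center attains the rate of unrestricted exploration.

## I. Introduction

Extremum seeking control (ESC) minimizes an unknown map by dithering its argument, multiplying the output by a demodulation signal, and integrating the product. Its stability analysis goes back to [2], and it is a standard way to steer a nonholonomic vehicle to a source [3], [4]. The designer has wide freedom in choosing the two signals. The effect of the dither on performance was studied in [5], and [6] matches the signals so that the average system is the gradient flow of a smoothed map. These works leave open how an ESC compares with a controller that may use its measurements in any way.

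James-Kavanaugh *et al.* [1] moved the dither from the vehicle to a servo-driven sensor arm. They showed that a periodic or almost periodic dither admits demodulation signals for all derivatives up to a given order exactly when its monomials up to that order are linearly independent. In experiments, their seeker arrived sooner than three seekers that dither the vehicle, whenever all four converged. Their theorem concerns vanishing amplitude, but an arm has a fixed length, and even a noiseless scan of a full circle does not determine the gradient at its center [7]. Two questions therefore remain. Which sensor motions make a vehicle converge faster? Given the hardware, is an ESC the best way to use it?

Stochastic approximation answers the first question in two extreme cases. If the map is measured only where the vehicle stands, the time-averaged squared error has order $T^{-1/2}$, even for quadratic maps [8], [9]. If measurements can be taken anywhere for free, $m$ derivatives give order $T^{-(m-1)/m}$ [10], with dimension dependence sharpened in [11], [12]. Decoupling the measured action from the played one has also been studied for finitely many actions [13]. A servo lies between the two extremes, since it gives free measurements only on a set that travels with the vehicle.

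*Main Contribution:*

Theorem 1 answers the second question, up to a constant, for every compact workspace and every class of strongly convex maps satisfying Assumption 1. A single quantity, the resolution, bounds the error of all causal controllers from below and the error of a suitable ESC from above. Theorems 2 and 3 answer the first question for smooth maps and piecewise analytic workspaces. They show that the resolution obeys an exact power law and relate its exponent to the singularity of the workspace. These three theorems place no rate limits on the actuators. Theorem 4 treats a static source and a unicycle with bounded speeds.

Several ideas are borrowed. The near-optimality of affine estimators on convex classes is due to Sukharev [14] and Donoho [15], and Lemma 2 adapts it to a feedback loop in which some measurements are free and others are not. Our dwell times follow Elfving [16]. The lower bounds use Le Cam's two-point method, repeated on blocks as in [17]. The existence of the exponent rests on Fefferman's finiteness theorem [18].

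*Notation:*

The Euclidean norm is $|\cdot|$, the distance from $z$ to $K$ is $d_K(z)$, and $e_i$ is the $i$-th coordinate vector. The letter $C_0$ denotes absolute constants. Positive constants $c$ and $C$ may depend on the fixed problem data and may change between lines. We write $f\asymp g$ if $cg\le f\le Cg$ in the limit considered. We fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$.

## II. Problem Statement

The vehicle's center is at $x(t)\in\mathbb R^n$. The servo holds the sensor at an offset $p(t)$ in a nonempty compact *workspace* $K\subset\mathbb R^n$. A vehicle with its sensor fixed at the center has $K=\{0\}$. The measurement record $Y$ obeys

$$dY=J_t\big(x(t)+p(t)\big)\,dt+\sigma\,dW,\tag{1}$$

where $\sigma>0$ and $W$ is a standard Wiener process. The unknown cost $J_t$ lies in a known class $\mathcal J$. Its minimizer $x_t^*$ is the source.

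**Assumption 1.** The class $\mathcal J$ is a nonempty convex set of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradients. It is closed under locally uniform limits, translations of the argument, and addition of affine functions.

We write $\kappa=L/\mu$ and $\mathcal G=\{J^1-J^0:J^0,J^1\in\mathcal J\}$. The set $\mathcal G$ is convex and contains all affine functions. Its members have $(L-\mu)$-Lipschitz gradients.

### A. Examples of Cost Classes

1. *Quadratic maps:* all quadratics with Hessian between $\mu I$ and $LI$.
2. *Smooth maps:* for an integer $m\ge3$, $\mu<L$, and $M>0$, the class $\mathcal J_m$ of all maps with Hessian between $\mu I$ and $LI$ whose $(m-1)$-th derivative is $M$-Lipschitz.
3. *Analytic maps:* all maps with these Hessian bounds whose $j$-th derivative is bounded by $M^jj!$ for every $j\ge3$.

### B. Controllers and Performance

A *causal controller* chooses $(x(t),p(t))$ as a measurable function of $t$, the record $Y$ on $[0,t]$, and an independent random seed. We require only that $x$ be bounded on bounded time intervals and that the closed loop have a solution. The controller may know all problem data except $J_t$.

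A *periodic ESC* is a very special causal controller. It consists of a vehicle dither $\bar u$, a servo dither $\bar p$ with values in $K$, and a demodulation signal $h$, all of period one, together with an offset $b\in\mathbb R^n$, a gain $k$, and a period $\Delta$. Starting from $\hat x_0=0$, on $[j\Delta,(j+1)\Delta)$ it applies

$$x(t)=\hat x_j+\bar u(t/\Delta),\qquad p(t)=\bar p(t/\Delta),\qquad \hat x_{j+1}=\hat x_j-k\Big(b\Delta+\int_{j\Delta}^{(j+1)\Delta}h(t/\Delta)\,dY\Big).\tag{2}$$

For a static source, the best achievable performance is

$$R(T)=\inf_{\text{controllers}}\ \sup_{J\in\mathcal J,\ |x^*|\le1}\ \frac1T\,\mathbb E\int_0^T|x(t)-x^*|^2\,dt.$$

For a moving source, fix $B>0$. A deterministic path $t\mapsto J_t\in\mathcal J$ is *$\nu$-admissible* if $|x_0^*|\le1$ and, whenever $0\le t'-t\le1$,

$$|x_{t'}^*-x_t^*|\le\nu(t'-t),\qquad |J_{t'}(z)-J_t(z)|\le B(t'-t)\big(1+|z-x_t^*|\big)\quad\forall z.\tag{3}$$

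Thus the source moves at speed at most $\nu$, and the map may also change shape. The *tracking error* of a controller is the supremum over $\nu$-admissible paths of

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|x(t)-x_t^*|^2\,dt.$$

Its infimum over all causal controllers is $E(\nu)$. Both criteria charge for displacing the vehicle and not for displacing the sensor.

## III. Main Results

### A. Design of the Dither and Demodulation Signals

We first ask which changes of the map can go unnoticed for a time $T$ by a vehicle that stays about $r$ from the origin. Put

$$w_{r,T}(z)=\frac{\sigma}{2\sqrt T}\Big(1+\frac{d_K(z)}r\Big).$$

Call $g\in\mathcal G$ an *$(r,T)$-decoy* if

$$|g(z)|\le w_{r,T}(z)\quad\forall z\in\mathbb R^n,\qquad |\nabla g(0)|\ge6Lr.\tag{4}$$

The *resolution* $\varrho(T)$ is the supremum of the $r>0$ for which an $(r,T)$-decoy exists. For every $r<\varrho(T)$ there is a decoy with $|\nabla g(0)|=6Lr$. Indeed, $w_{r,T}$ grows as $r$ decreases, and members of $\mathcal G$ can be scaled down.

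**Lemma 1.** Under Assumption 1, $\varrho$ is positive, finite, continuous, and nonincreasing, and it tends to zero. The function $\sqrt T\varrho(T)$ is nondecreasing. If $0\in K$, then $\varrho(T)^2\le CT^{-1/2}$.

*Proof.* The linear function $6Lrz_1$ is a decoy for small $r$, so $\varrho>0$. For any decoy, let $e$ be the unit vector along $\nabla g(0)$. Taylor's theorem gives

$$g(re)-g(-re)\ge2r|\nabla g(0)|-Lr^2\ge11Lr^2.\tag{5}$$

By (4), the left side is at most $\sigma T^{-1/2}(2+d_K(0)/r)$. This proves finiteness, convergence to zero, and the last claim.

Since $w_{r,T}$ decreases in $T$, $\varrho$ is nonincreasing. If $g$ is an $(r,T)$-decoy and $0<\lambda\le1$, then $\lambda g$ is a $(\lambda r,T/\lambda^2)$-decoy. Hence $\sqrt T\varrho(T)$ is nondecreasing. The two monotonicity properties imply continuity. ∎

When no decoy exists, duality produces the signals of an ESC.

**Lemma 2.** Under Assumption 1, let $r>\varrho(T)$. There are piecewise constant signals $\bar u,\bar p,h$ of period one, with $\bar p\in K$, and a vector $b$, such that

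$$\Big|\,b+\int_0^1h(t)\,J\big(x+\bar u(t)+\bar p(t)\big)\,dt-\nabla J(x)\Big|\le3\sqrt n\,Lr\tag{6}$$

for all $J\in\mathcal J$ and $x\in\mathbb R^n$, and

$$\int_0^1|\bar u|^2dt\le r^2,\qquad \sigma^2\int_0^1|h|^2dt\le144\,n^2L^2r^2T.\tag{7}$$

*Proof.* Write $w=w_{r,T}$.

*Step 1: finitely many points suffice.* By the Arzelà–Ascoli theorem, the maps in $\mathcal J$ with zero value and gradient at the origin form a compact set under locally uniform convergence. The members of $\mathcal G$ are the differences of two such maps plus an affine function. Hence

$$\{g\in\mathcal G:\ |g(0)|\le w(0),\ |\nabla g(0)|=6Lr\}$$

is compact. None of its members satisfies all the closed conditions $|g(z)|\le w(z)$, so finitely many of these conditions already exclude it. After scaling, we obtain points $z_1=0,z_2,\dots,z_N$ such that

$$g\in\mathcal G,\quad |g(z_j)|\le w(z_j)\ \ \forall j\quad\Longrightarrow\quad|\nabla g(0)|<6Lr.\tag{8}$$

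*Step 2: an affine estimate.* Fix $i$ and consider the convex subset of $\mathbb R^N\times\mathbb R$ formed by the points

$$\Big(\big(J(z_j)+d_j\big)_{j\le N},\ \partial_iJ(0)\Big),\qquad J\in\mathcal J,\quad |d_j|\le w(z_j)/2.$$

Its projection $D$ to $\mathbb R^N$ has nonempty interior. By (8), each vertical fiber has length at most $6Lr$. The upper envelope $S^+$ is concave on $D$, the lower envelope $S^-$ is convex, and $S^+-3Lr\le S^-+3Lr$.

Separate the strict hypograph of $S^+-3Lr$ from the strict epigraph of $S^-+3Lr$ by a hyperplane. Both sets project onto $D$, so the hyperplane is not vertical. It is therefore the graph of an affine function, whose coefficients satisfy

$$\Big|\,b_i+\sum_jc_{ij}\big(J(z_j)+d_j\big)-\partial_iJ(0)\Big|\le3Lr\tag{9}$$

for all $J$ and $d$ as above. Put $\lambda_j=1+d_K(z_j)/r$. Comparing the two choices $d_j=\pm\operatorname{sign}(c_{ij})w(z_j)/2$ gives

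$$S_i:=\sum_j|c_{ij}|\lambda_j\le12Lr\sqrt T/\sigma.$$

Also $S_i>0$, since $\partial_iJ(0)$ is unbounded on $\mathcal J$.

*Step 3: the signals.* Write $z_j=u_j+p_j$ with $p_j\in K$ and $|u_j|=d_K(z_j)$. For each nonzero $c_{ij}$, reserve a time slot of length

$$t_{ij}=\frac{|c_{ij}|}{nS_i\lambda_j}$$

and set $(\bar u,\bar p,h)=(u_j,p_j,c_{ij}e_i/t_{ij})$ on it. The slots have total length at most one, because $\lambda_j\ge1$. In the remaining time set $\bar u=h=0$ and hold $\bar p$ at any point of $K$.

Now (6) follows from (9) with $d=0$ and translation invariance. Finally,

$$\int_0^1|\bar u|^2dt\le\sum_{i,j}t_{ij}r^2\lambda_j^2=r^2,\qquad\int_0^1|h|^2dt=n\sum_iS_i^2,$$

which proves (7). ∎

### B. Optimality Among All Causal Controllers

By Lemma 1, the equation $\nu T=9\kappa^2\varrho(T)$ has a unique solution $T_\nu$, and $T_\nu\to\infty$ as $\nu\to0$.

**Theorem 1.** Let Assumption 1 hold and let $K$ be nonempty and compact.

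(a) For all sufficiently small $\nu$,

$$E(\nu)\ge\tfrac1{12}\varrho(T_\nu)^2,$$

and some periodic ESC has tracking error at most $C_0n^2\kappa^4\varrho(T_\nu)^2$. It is therefore within a factor $C_0n^2\kappa^4$ of the best causal controller.

(b) For all sufficiently large $T$, $R(T)\ge\frac13\varrho(T)^2$. A single ESC of the form (2), retuned at the times $1,2,4,\dots$, satisfies

$$\sup_{J\in\mathcal J,\ |x^*|\le1}\frac1T\,\mathbb E\int_T^{2T}|x(t)-x^*|^2dt\le C_0n^2\kappa^2\varrho(T)^2$$

for all sufficiently large $T$.

*Proof. Step 1: two maps that cannot be told apart.* Let $r<\varrho(T)$ and take a decoy $g=J^1-J^0$ with $|\nabla g(0)|=6Lr$. Add the same linear function to both maps so that $\nabla J^0(0)=0$. For $\lambda\in[0,1]$, let $x^\lambda$ minimize $J^\lambda=J^0+\lambda g\in\mathcal J$. Then $x^0=0$ and

$$|x^1|\ge6r,\qquad|x^\lambda|\le6\kappa r,\qquad|x^\lambda-x^{\lambda'}|\le6\kappa^2r|\lambda-\lambda'|.\tag{10}$$

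The last bound follows from $\mu|x^\lambda-x^{\lambda'}|\le|\lambda-\lambda'||\nabla g(x^\lambda)|$ and $|\nabla g(x^\lambda)|\le6Lr+(L-\mu)6\kappa r=6L\kappa r$.

Consider two scenarios that agree before an interval $I$ of length $T$. On $I$, scenario 0 uses $J^0$. Scenario 1 uses $J^{\lambda(t)}$, where $\lambda(t)=1$ on the middle third of $I$. We claim that every causal controller satisfies

$$\frac1T\,\mathbb E\int_I|x(t)-x_t^*|^2dt\ge\frac{r^2}3\tag{11}$$

in at least one of the scenarios.

Suppose not. Let $\mathbb P_0,\mathbb P_1$ be the laws of the seed and the record up to the end of $I$. By Girsanov's formula [19, Ch. 7], their relative entropy is $(2\sigma^2)^{-1}$ times the $\mathbb P_0$-expected integral of the squared difference of the drifts. Since $d_K(x+p)\le|x|$, (4) yields

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac1{4T}\,\mathbb E_0\int_I\Big(1+\frac{|x|^2}{r^2}\Big)dt\le\frac13.$$

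By Pinsker's inequality, the total variation distance is less than $1/2$.

Let $\bar x$ be the mean of $x(t)$ over the middle third of $I$. Then $\mathbb E_0|\bar x|^2<r^2$ and $\mathbb E_1|\bar x-x^1|^2<r^2$. By Markov's inequality and (10), the event $\{|\bar x|<3r\}$ has probability at least $8/9$ under $\mathbb P_0$ and at most $1/9$ under $\mathbb P_1$. This contradiction proves (11).

*Step 2: lower bounds.* For (b), take $I=[0,T]$ and $\lambda\equiv1$. When $T$ is large, $|x^1|\le6\kappa\varrho(T)\le1$. Letting $r\uparrow\varrho(T)$ proves the bound.

For (a), take $T=T_\nu$ and $r=\varrho(T)/2$, and divide time into blocks of length $T$. On each block there are two options. Either $\lambda\equiv0$, or $\lambda$ rises linearly to one in the first third, stays there, and returns linearly to zero in the last third.

Every path built this way is $\nu$-admissible for small $\nu$. By (10), the source has speed at most $18\kappa^2r/T=\nu$. Also,

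$$|J_{t'}(z)-J_t(z)|\le\frac3T(t'-t)\,w_{r,T}(z)\le\frac CT(t'-t)\big(1+|z-x_t^*|\big),$$

because $r\sqrt T$ is bounded below by Lemma 1. Thus (3) holds once $T_\nu\ge C/B$.

Given a controller, choose the options one block at a time so that (11) holds on each. By causality, later choices do not affect earlier blocks. The tracking error is therefore at least $r^2/3=\varrho(T_\nu)^2/12$.

*Step 3: the periodic ESC.* Take the signals of Lemma 2 with $r=2\varrho(T)$. Set $k=1/(\mu T)$ and $\eta=\Delta/T$, and require $\eta\le1/\kappa$. Then $k\Delta\le1/L$, so $x\mapsto x-k\Delta\nabla J(x)$ is a contraction with factor $1-\eta$.

Write $\tilde x_j=\hat x_j-x^*_{j\Delta}$. By (2), $\tilde x_{j+1}=F_j+\xi_j$, where $F_j$ is determined by the past and $\xi_j=-k\sigma\int h\,dW$ is independent of the past and has mean zero. By (7),

$$\mathbb E|\xi_j|^2\le144\,\eta\,n^2\kappa^2r^2.$$

For $\Delta\le1$, (3) and (6) give

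$$|F_j|\le(1-\eta)|\tilde x_j|+\eta\Big(3\sqrt n\,\kappa r+\nu T+H\Delta(1+|\tilde x_j|)\Big),\tag{12}$$

where $H=(B/\mu)\sup|h|\,(1+\sup|\bar u+\bar p|)$. The last term accounts for the change of the map within one period.

Choose $\Delta$ so small that also $H\Delta\le\min\{1/2,r\}$. Convexity of the square gives

$$\mathbb E|\tilde x_{j+1}|^2\le\Big(1-\frac\eta2\Big)\mathbb E|\tilde x_j|^2+2\eta\big(4\sqrt n\,\kappa r+\nu T\big)^2+144\,\eta\,n^2\kappa^2r^2.$$

Hence $\limsup_j\mathbb E|\tilde x_j|^2\le C_0(n^2\kappa^2r^2+\nu^2T^2)$. The mean of $|x(t)-x_t^*|^2$ over period $j$ is at most $3(|\tilde x_j|^2+r^2+\nu^2\Delta^2)$. Taking $T=T_\nu$ proves (a).

*Step 4: the retuned ESC.* Rest at the origin until time one. On $[2^i,2^{i+1})$, use the design of Step 3 with $T=2^i$, $r=r_i=2\varrho(2^i)$, and $\Delta=T/\lceil\kappa\rceil$. For a static map, the terms $\nu T$ and $H\Delta(1+|\tilde x_j|)$ are absent from (12), and $\Delta\le1$ is not needed. Thus

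$$\mathbb E|\tilde x_{j+1}|^2\le(1-\eta)\,\mathbb E|\tilde x_j|^2+153\,\eta\,n^2\kappa^2r_i^2.$$

Let $V_i$ be the value of $\mathbb E|\tilde x_j|^2$ at time $2^i$. Then $V_0\le1$ and

$$V_{i+1}\le e^{-1}V_i+153\,n^2\kappa^2r_i^2.$$

Lemma 1 gives $r_i^2\le2r_{i+1}^2$. Since $2/e<1$, we get $V_i\le C_0n^2\kappa^2r_i^2$ for large $i$, uniformly in $J$. A bound of the same form holds at every update in the interval and, by (7), for the mean squared error over it. The window $[T,2T]$ is covered by two consecutive intervals, and Lemma 1 completes the proof. ∎

*Remark 1.* For quadratic maps, a decoy grows at most linearly and is therefore affine. If $K$ lies in no hyperplane, then $|\nabla g|\le C\max_K|g|$ for affine $g$, and $\varrho^2\asymp T^{-1}$. If $K$ lies in a hyperplane, affine functions vanishing on it give $\varrho^2\asymp T^{-1/2}$. For this class, then, the first-order independence condition of [1] decides the order of the best tracking error of any controller. The next subsection shows that richer classes behave very differently.

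### C. The Rate Determined by the Workspace

**Assumption 2.** The class is $\mathcal J=\mathcal J_m$, and $K$ is a finite union of images of compact boxes under real analytic maps.

This covers the workspace of any serial linkage with joint limits. If $0\in K$, define the *contact order* $q\in[1,\infty]$ as the supremum of the numbers $q'$ for which some polynomial $Q$ satisfies

$$Q(0)=0,\qquad|\nabla Q(0)|=1,\qquad|Q(y)|\le C|y|^{q'}\quad\text{for } y\in K\text{ near }0.\tag{13}$$

It measures how closely $K$ can hug a smooth hypersurface. It is infinite if $K$ lies in such a hypersurface near the origin. It equals one if the directions in which $K$ leaves the origin span $\mathbb R^n$.

**Theorem 2.** Under Assumption 2, there is a rational $\gamma\in(0,1)$ such that

$$\varrho(T)^2\asymp R(T)\asymp T^{-\gamma}\quad(T\to\infty),\qquad E(\nu)\asymp\nu^{2\gamma/(2+\gamma)}\quad(\nu\to0).$$

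(a) If $0\notin K$, then $\gamma=\dfrac{m-1}{2m-1}$.

(b) If $0\in K$, then

$$\max\Big\{\frac12,\ 1-\frac qm\Big\}\le\gamma\le\max\Big\{\frac12,\ \frac{m-1}{m-1+q}\Big\}.$$

In particular, $\gamma>1/2$ for all large $m$ if and only if $0\in K$ and $q<\infty$. In that case $\gamma\to1$ as $m\to\infty$.

The proof uses three groups of facts.

First, the derivatives of orders $2,\dots,m$ of members of $\mathcal G$ have a common bound, by the Landau–Kolmogorov inequalities. Conversely, any function whose derivatives of orders $2$ and $m$ are uniformly small enough belongs to $\mathcal G$, as one sees by adding it to $(\mu+L)|z|^2/4$. Derivatives of order $m$ are understood almost everywhere.

Second, $K$ is definable in the structure $\mathbb R_{\rm an}$ of globally subanalytic sets [20], [21]. Definability is preserved by polynomial inequalities, Boolean operations, and real quantifiers. A definable family of nonempty sets has a definable selection. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of small $t>0$ has a convergent Puiseux expansion, that is, a Laurent series in some root $t^{1/N}$ with finitely many negative powers.

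Third, for a fixed finite set of distinct exponents, equivalence of norms on $[1/2,1]$ and rescaling give

$$|b_\beta|\,\delta^\beta\le C\max_{\delta/2\le t\le\delta}\Big|\sum_{\beta'}b_{\beta'}t^{\beta'}\Big|.\tag{14}$$

The Appendix proves that $\varrho(T)^2\asymp T^{-\gamma}$ for some rational $\gamma$. Two tests locate this exponent.

**Lemma 3.** Let Assumption 2 hold.

(a) Let $0<\tau\le1$. Suppose that for every small $\epsilon$ there is a smooth $g_\epsilon$ with derivatives of orders $2$ and $m$ bounded by $C$, and with

$$|\nabla g_\epsilon(0)|\ge\epsilon,\qquad\sup|\nabla g_\epsilon|\le C\epsilon,\qquad\max_K|g_\epsilon|\le C\epsilon^{1+\tau}.$$

Then $\gamma\le1/(1+\tau)$.

(b) Let $A,A'>0$. Suppose that for all $g\in\mathcal G$ and all small $\delta$,

$$|\nabla g(0)|\le C\Big(\delta^{-A}\max_K|g|+\big(1+|\nabla g(0)|\big)\delta^{A'}\Big).\tag{15}$$

Then $\gamma\ge A'/(A+A')$.

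*Proof.* In (a), $|g_\epsilon|\le C(\epsilon^{1+\tau}+\epsilon d_K)\le C\epsilon^{1+\tau}(1+d_K/\epsilon)$. Take $\epsilon^{1+\tau}=T^{-1/2}$. A small constant multiple of $g_\epsilon$ is then a $(c\epsilon,T)$-decoy.

In (b), absorb the last occurrence of $|\nabla g(0)|$ into the left side and take $\delta^{A+A'}=T^{-1/2}$. Every decoy then satisfies $6Lr\le C\delta^{A'}$. ∎

*Proof of Theorem 2.* Parts (a) and (b), proved below, imply $0<\gamma<1$. The orders of $R$ and $E$ then follow from Theorem 1, by summing over dyadic intervals and by solving $\nu T\asymp T^{-\gamma/2}$.

*Part (a).* Put $\delta=\epsilon^{1/(m-1)}$ and $g(z)=\epsilon z_1\chi(|z|/\delta)$. Its derivatives of order $j\le m$ are bounded by $C\epsilon\delta^{1-j}$. For small $\epsilon$, it is supported where $d_K\ge d_K(0)/2$. A small multiple of $g$ is therefore a $(c\epsilon,T)$-decoy when $\epsilon^2\delta=T^{-1/2}$. This gives $\gamma\le(m-1)/(2m-1)$.

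Conversely, (14) applied to the Taylor expansion of $g(te_i)$ gives

$$|\nabla g(0)|\le C\Big(\delta^{-1}\max_{|z|\le\delta}|g|+\delta^{m-1}\Big)\qquad(g\in\mathcal G).$$

For a decoy with $r,\delta\le1$, the maximum is at most $C/(r\sqrt T)$. Choose $\delta=cr^{1/(m-1)}$ with $c$ small enough to absorb the last term. Then $r^{2+1/(m-1)}\le CT^{-1/2}$, which is the reverse inequality.

*Part (b), upper bound.* Take $Q$ as in (13) with $0<q'<q$ and $q'\le m-1$. Put $\delta=\epsilon^{1/(m-1)}$ and

$$g_\epsilon(z)=\epsilon\,Q(z)\,\chi(|z|/\delta).$$

Since $Q(0)=0$, the derivatives of order $j\le m$ are bounded by $C\epsilon\delta^{1-j}$. On $K$ we have $|g_\epsilon|\le C\epsilon\delta^{q'}$. Apply Lemma 3(a) with $\tau=q'/(m-1)$ and let $q'\uparrow\min\{q,m-1\}$.

*Part (b), lower bound.* Lemma 1 gives $\gamma\ge1/2$. It remains to treat $q<m$, in which case the origin is not isolated in $K$.

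Call $\zeta$ an *arc* if it is a definable map from some $(0,t_0)$ into $K$ with $|\zeta(t)|=t$. For a polynomial $Q$ of degree less than $m$, let $\Lambda_{\zeta,\beta}(Q)$ be the coefficient of $t^\beta$ in the Puiseux expansion of $Q(\zeta(t))$. This is a linear functional of $Q$.

Suppose that $\Lambda_{\zeta,\beta}(Q)=0$ for every arc and every $\beta\le q$. Then $Q(0)=0$. Select an arc on which $|Q|$ attains its maximum over $K\cap\{|y|=t\}$. Along this arc, $Q=O(t^{q'})$ for some $q'>q$. Hence $|Q(y)|\le C|y|^{q'}$ on $K$ near the origin, and the definition of $q$ forces $\nabla Q(0)=0$.

By finite-dimensional linear algebra, each functional $Q\mapsto\partial_iQ(0)$ is therefore a finite linear combination of functionals $\Lambda_{\zeta,\beta}$ with $\beta\le q$.

Now let $Q$ be the Taylor polynomial of degree $m-1$ of $g\in\mathcal G$. On each of the finitely many arcs involved, uniformly in $g$,

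$$g(\zeta(t))=\sum_{\beta<m}\Lambda_{\zeta,\beta}(Q)\,t^\beta+O\big((1+|\nabla g(0)|)\,t^m\big).\tag{16}$$

Applying (14) gives (15) with $A=q$ and $A'=m-q$. Thus $\gamma\ge1-q/m$. ∎

Theorem 2 determines $\gamma$ unless $0\in K$ and $1<q<\infty$. In the plane, one more invariant settles this remaining case. By (13), $K$ is then tangent to a line at the origin, which we take as the $y_1$-axis.

Restrict $K$ to a small closed disc about the origin. For each sign of $y_1$, its vertical sections are either all empty or all nonempty when $|y_1|$ is small. Let $f^-(y_1)\le f^+(y_1)$ be the extreme heights of a nonempty section. The *thickness order* $s$ is defined by

$$\max_{\pm}\,(f^+-f^-)(\pm t)\asymp t^s\qquad(t\downarrow0),$$

where the maximum is over the nonempty sides. We set $s=\infty$ if this maximum vanishes for small $t$.

**Theorem 3.** Under Assumption 2, let $n=2$, $0\in K$, and $1<q<\infty$. Then

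$$\gamma=\max\Big\{\frac12,\ 1-\frac qm,\ \frac{m-1}{m-1+s}\Big\}.$$

*Proof. Lower bound on $\gamma$.* Theorem 2 supplies the first two terms. Suppose $s<\infty$. After a reflection, $f^+(t)-f^-(t)\asymp t^s$ for $t>0$. For $g\in\mathcal G$, put

$$D(t)=\frac{g(t,f^+(t))-g(t,f^-(t))}{f^+(t)-f^-(t)}=\int_0^1\partial_2g\big(t,(1-\lambda)f^-(t)+\lambda f^+(t)\big)\,d\lambda.$$

Then $|D(t)|\le Ct^{-s}\max_K|g|$. Expand $\partial_2g$ to degree $m-2$ and insert the Puiseux series of $f^\pm$. Uniformly in $g$,

$$D(t)=\partial_2g(0)+\sum_{1\le\beta<m-1}b_\beta t^\beta+O(t^{m-1}),$$

with a fixed finite set of exponents. By (14),

$$|\partial_2g(0)|\le C\big(\delta^{-s}\max_K|g|+\delta^{m-1}\big).$$

Next, $f^+(t)=o(t)$, so $\partial_1g(0)$ is the coefficient of $t$ in the expansion of $g(t,f^+(t))$ analogous to (16). By (14), it is bounded by the right side of (15) with $A=1$ and $A'=m-1$. Since $s\ge1$, (15) holds with $A=s$ and $A'=m-1$. This gives the third term.

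*Upper bound on $\gamma$.* If $q\ge m-1$, Theorem 2 gives $\gamma=1/2$ and we are done. Otherwise, fix $q'\in(1,q)$ and $Q$ as in (13). Near the origin, the zero set of $Q$ is an analytic graph $z_2=f_0(z_1)$ with $f_0(0)=f_0'(0)=0$.

Put $f=f^+-f_0$ on the nonempty sides and $f=0$ elsewhere. By (13), $|f(z_1)|\le C|z_1|^{q'}$. Its Puiseux expansion then gives $|f^{(j)}(z_1)|\le C|z_1|^{q'-j}$ for $j\le m$ and small $z_1\ne0$.

We use two scales, $\delta=\epsilon^{1/(m-1)}$ and $\ell=\epsilon^{1/(m-q')}\le\delta$. Define

$$g_\epsilon(z)=\epsilon\,\chi(|z|/\delta)\Big[z_2-f_0(z_1)-\big(1-\chi(z_1/\ell)\big)f(z_1)\Big].$$

This function is smooth, and $\nabla g_\epsilon(0)=\epsilon e_2$.

The part containing $z_2-f_0$ has $j$-th derivatives bounded by $C\epsilon\delta^{1-j}$. The part containing $f$ is supported in $\ell/2\le|z_1|\le\delta$, where its $j$-th derivatives are bounded by $C\epsilon|z_1|^{q'-j}$. For $j=1$, both bounds are at most $C\epsilon$. For $j\le m$, both are at most $C$, since $\epsilon\delta^{1-m}=\epsilon\ell^{q'-m}=1$.

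At points of $K$ near the origin with $z_1\neq0$, the bracket equals $z_2-f^+(z_1)+\chi(z_1/\ell)f(z_1)$. The only such point with $z_1=0$ is the origin, where it vanishes. Hence

$$\max_K|g_\epsilon|\le C\epsilon\big(\delta^s+\ell^{q'}\big).$$

Apply Lemma 3(a) with $\tau=\min\{1,\ s/(m-1),\ q'/(m-q')\}$ and let $q'\uparrow q$. ∎

*Remark 2.* The table lists some planar workspaces. The two cusps show that neither bound in Theorem 2(b) can be improved in terms of $q$ and $m$ alone.

| Workspace near the origin | $q$ | $s$ | $\gamma$ |
|---|---|---|---|
| Point or smooth arc | $\infty$ | – | $1/2$ |
| Crossing, corner, or disc | $1$ | – | $1-1/m$ |
| Cusp $(t^2,t^3)$, $-1\le t\le1$ | $3/2$ | $3/2$ | $1-3/(2m+1)$ |
| Half cusp $(t^2,t^3)$, $0\le t\le1$ | $3/2$ | $\infty$ | $1-3/(2m)$ |
| Tangent arcs $y_2=0$ and $y_2=y_1^2$ | $2$ | $2$ | $1-2/(m+1)$ |

A one-axis servo tracing a figure eight with its crossing at the center is thus as good, in order, as unrestricted exploration. A smooth arc gives no improvement over $K=\{0\}$, even when it satisfies the independence condition of [1] to every order.

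## IV. Nonholonomic Ground Vehicle Controller Design

Consider a unicycle starting at the origin, with known pose and

$$\dot x=v\,(\cos\theta,\sin\theta)^T,\qquad\dot\theta=\omega.$$

Its sensor is at $x+\mathrm{Rot}(\theta)\,y(\phi)$, where $\phi\in[0,1]$ is the servo coordinate and $y$ is any continuous path in the body frame. The magnitudes of $v$, $\omega$, and $\dot\phi$ have fixed positive bounds. Put

$$a_-=\min_\phi|y(\phi)|,\qquad a_+=\max_\phi|y(\phi)|.$$

Let $R_{\rm uni}(T)$ be defined as $R(T)$, with the infimum taken over the causal controllers of this vehicle.

**Theorem 4.** For a static source and the class $\mathcal J_m$ in the plane, $R_{\rm uni}(T)\asymp T^{-\gamma}$, where

$$\gamma=\begin{cases}(m-1)/(2m-1)&\text{if }a_->0,\\[1mm] 1/2&\text{if }a_+=0,\\[1mm] (m-1)/m&\text{if }a_-=0<a_+.\end{cases}$$

In the last case, the rate is attained with finite expected total path length of the center.

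*Proof.* The set of attainable sensor offsets is $K=\{z:a_-\le|z|\le a_+\}$. Every controller of this vehicle is a causal controller for this workspace. In the three cases, $0\notin K$, $q=\infty$, and $q=1$, respectively. Theorem 2 gives the lower bounds.

For the upper bounds, fix weights $c_l$ such that $\sum_{l=0}^{m-1}c_lQ(l/m)=Q'(0)$ for all univariate polynomials $Q$ of degree less than $m$. Then

$$\Big|\frac1\delta\sum_lc_l\,J\Big(x+\frac{l\delta}me_i\Big)-\partial_iJ(x)\Big|\le C\delta^{m-1}.\tag{17}$$

Rest at the origin until a sufficiently large dyadic time. Divide each later interval $[T,2T)$, with $T$ a power of two, into $\lceil\kappa\rceil$ equal periods. Put $\epsilon=T^{-\gamma/2}$.

In period $j$, hold the sensor for a time $t_0$ at each of the $2m$ points appearing in (17), with $x=\hat x_j$. Substituting the measured means in (17) gives a gradient estimate $\hat g_j$. Let $\hat x_{j+1}$ be the projection of $\hat x_j-\hat g_j/L$ onto the unit disc. When it is neither measuring nor transferring, the vehicle parks at $\hat x_j$. The parameters are as follows, with $c$ a small constant.

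| Case | $\delta$ | $t_0$ | Center while measuring |
|---|---|---|---|
| $a_->0$ | $\epsilon^{1/(m-1)}$ | $c\,\epsilon^2T$ | within $a_-+1$ of $\hat x_j$ |
| $a_+=0$ | $\epsilon$ | $cT$ | within $\epsilon$ of $\hat x_j$ |
| $a_-=0<a_+$ | $\epsilon^{1/(m-1)}$ | $cT$ | at $\hat x_j$ |

In the last case, turning in place and moving the servo suffice to reach each measurement point.

All required configurations lie in a fixed bounded set. A transfer between two of them consists of a turn, a straight drive, a turn, and a servo motion. It takes bounded time and stays in a bounded set. The schedule therefore fits in each period once $T$ is large.

In each case the bias of $\hat g_j$ is at most $C\epsilon$, and its variance is at most $C/(\delta^2t_0)\le C\epsilon^2$. Projection does not increase the distance to $x^*$, so

$$\mathbb E|\hat x_{j+1}-x^*|^2\le(1-1/\kappa)\,\mathbb E|\hat x_j-x^*|^2+C\epsilon^2.$$

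As in Step 4 of Theorem 1, this gives $\mathbb E|\hat x_j-x^*|^2\le C\epsilon^2$.

By the table, displacement during measurements adds at most $C\epsilon^2T$ to the integrated squared error on $[T,2T)$. Transfers add at most $C$. Summing over dyadic intervals up to a horizon $T$ gives $C(T^{1-\gamma}+\log T)$, which proves the upper bounds.

In the last case, the center moves only from $\hat x_j$ to $\hat x_{j+1}$. Its expected path length is at most $C\sum_i2^{-i\gamma/2}<\infty$. ∎

*Remark 3.* The arm in [1] pivots at the center, so $a_->0$. For $m=3$ its optimal rate is $T^{-2/5}$, compared with $T^{-1/2}$ for a sensor fixed at the center. Moving the pivot by one arm length, so that the sweep carries the sensor across the center, improves the rate to $T^{-2/3}$.

This does not conflict with the experiments in [1]. They compare particular controllers by the first time of arrival near the source, whereas Theorem 4 concerns the sustained accuracy of the center over a nonparametric class. On quadratic maps, Remark 1 shows that the same arm already gives the best possible order of resolution.

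## V. Conclusions

Under white noise, and for the classes of strongly convex maps in Assumption 1, no causal controller tracks a sufficiently slow source better than a well-designed periodic ESC by more than a factor $C_0n^2\kappa^4$. This holds for every compact workspace when the actuators have no rate limits. We do not claim that the dependence on $n$ and $\kappa$ is sharp.

For smooth maps and piecewise analytic workspaces, the optimal error obeys an exact power law. Its exponent is governed by the geometry of the workspace at the vehicle's center, and it is explicit in the plane. For a speed-limited unicycle seeking a static source on these smooth classes, a servo improves the rate exactly when it moves the sensor to and from the center.

## Appendix: Existence of the Exponent

We prove that $\varrho(T)^2\asymp T^{-\gamma}$ for a rational $\gamma$ under Assumption 2. We use Fefferman's finiteness theorem [18], combined with Whitney's extension theorem for finite sets, in the following form.

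*There are constants $N$ and $A\ge1$, depending only on $m$ and $n$, with this property. Let $f:\mathbb R^n\to\mathbb R$ and $\varepsilon:\mathbb R^n\to[0,\infty)$. Suppose that for any points $z_1,\dots,z_N$ there are polynomials $P_1,\dots,P_N$ of degree less than $m$ such that*

$$|P_i(z_i)-f(z_i)|\le\varepsilon(z_i),\qquad|D^\alpha P_i(z_i)|\le1,\qquad|D^\alpha(P_i-P_j)(z_i)|\le|z_i-z_j|^{m-|\alpha|}\tag{18}$$

*for all $i,j$ and all multi-indices with $|\alpha|<m$. Then there is a function $F$ with $\|F\|_{C^{m-1,1}(\mathbb R^n)}\le A$ and $|F-f|\le A\varepsilon$.*

Let $c_1>0$ be a constant, chosen below. Call $(r,T)$ *feasible* if $0<r\le1$ and there are a unit vector $e$ and numbers $b_\pm$ with

$$|b_\pm|\le w_{r,T}(\pm re),\qquad b_+-b_-\ge c_1r^2,$$

such that the hypothesis of the theorem holds for the following data. At the two points $\pm re$, take $f=b_\pm$ and $\varepsilon=0$. Elsewhere take $f=0$ and $\varepsilon=w_{r,T}$. Let $\tilde\varrho(T)$ be the supremum of the feasible $r$.

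Suppose $T$ is large and $r<\varrho(T)$. Take a decoy with $|\nabla g(0)|=6Lr\le1$. It is bounded on $K$ and has bounded derivatives of orders $2,\dots,m$. Hence $g(z)\chi(|z|)$ has $C^{m-1,1}$ norm at most $C$.

For a small constant $c\le1$, the Taylor polynomials of $c\,g(z)\chi(|z|)$ satisfy (18), with $b_\pm=c\,g(\pm re)$ and $e$ as in (5). By (5), the pair $(r,T)$ is feasible with $c_1=11Lc$. Thus $\varrho\le\tilde\varrho$.

Conversely, let $(r,T)$ be feasible. The theorem gives $F$ with

$$\|F\|_{C^{m-1,1}}\le A,\qquad|F|\le Aw_{r,T},\qquad F(re)-F(-re)\ge c_1r^2.$$

By the mean value theorem, $|\nabla F(z_0)|\ge c_1r/2$ at some point with $|z_0|\le r$. Moreover, $w_{r,T}(z+z_0)\le2w_{r,T}(z)$. A small constant multiple of $F(\cdot+z_0)$ is therefore a $(c'r,T)$-decoy for a constant $c'>0$. Thus $\tilde\varrho\le C\varrho$.

Feasibility is expressed by finitely many real quantifiers and polynomial inequalities involving the definable function $d_K$. Hence $\tilde\varrho$ is definable. The leading term of its Puiseux expansion in $1/T$ gives $\varrho(T)^2\asymp\tilde\varrho(T)^2\asymp T^{-\gamma}$ with $\gamma$ rational. ∎
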